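\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dist}{\operatorname{dist}}

\title{Edgeworth expansions for doubly weighted M-estimators with non-smooth and non-convex objective functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Negi (2020) shows that an M-estimator weighted for both nonrandom assignment and missing outcomes is asymptotically normal when either the two weights or a conditional model is correct. This paper finds the exact $N^{-1/2}$ term of its distribution in both cases, with an error that is $o(N^{-1/2})$ uniformly over convex sets. The objective function may have kinks and need not be convex, so the estimator may be one of several nearby local minima and its linearization error may be of order $N^{-1/4}$. The expansion is nevertheless given by the formula for smooth problems, with each jump of the score evaluated at its midpoint. When the conditional model is correct, estimating the weights has no effect even at this order. For quantile treatment effects, the results give explicit bias and skewness terms and a feasible confidence interval with coverage error $o(N^{-1/2})$.
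\end{abstract}

\section{Introduction}

Treatment effects are often estimated from samples in which assignment is not random and some outcomes are missing. Building on Wooldridge (2007), Negi (2020) handles both problems by dividing an M-estimation objective by two estimated probabilities. The main results there, Theorems 2 and 4, establish asymptotic normality if the probability models are correct or if a conditional feature of the outcome is correctly specified. They do not say how far the estimator is from normal, or in which direction it errs.

For smooth objectives these questions are answered by Edgeworth expansions [Bhattacharya and Ghosh (1978)], whose derivation starts by approximating the estimator with a polynomial in sample means. This route is closed for the quantile objectives that motivate the non-smooth theory. When the score jumps, the linearization error is of order $N^{-1/4}$ [Kiefer (1967)], which is larger than the term being sought.

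The closest earlier results exploit the form of particular estimators. Expansions are known for sample quantiles [Reiss (1976)] and for linear median regression with a smoothly distributed design [De Angelis et al. (1993)]. Portnoy (2012) obtains a normal approximation with error $N^{-1/2}\log^{3/2}N$ for correctly specified linear regression quantiles, and Franguridi et al. (2025) derive the second-order bias of linear quantile estimators. Horowitz (1998) obtains refinements by replacing the estimator with a smoothed one. For general M-estimators there are Berry--Esseen bounds for a scalar parameter under convexity [Bentkus et al. (1997)] and for a vector parameter with Lipschitz scores [Shao and Zhang (2022)]. Such bounds limit the size of the error without identifying it.

This paper identifies the error for a general class of piecewise smooth objectives, in both halves of the doubly weighted theory. To my knowledge, no valid expansion was previously available for a kinked objective with estimated weights, or for the global minimizer of a non-convex kinked objective in several dimensions. The price, relative to Negi (2020), is moments of all orders, primitive smoothness conditions and a non-lattice condition. On the other hand, the weights may be unbounded, and neither stochastic equicontinuity nor an approximate first order condition is assumed.

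The proof starts from the Kac--Rice formula for the intensity of roots of an estimating equation, used for smooth problems by Skovgaard (1990) and Almudevar et al. (2000). Its counterpart for regression quantiles is the exact density of Koenker and Bassett (1978), used by Spady (1991) and Portnoy (2012). I count roots with signs, so that their total is one and their intensity can be expanded. The main difficulty is that the estimator lies at distance of order $1/N$ from these roots, which is just enough to alter the $N^{-1/2}$ term. A reflection argument shows that this displacement is asymptotically symmetric and so contributes nothing.

Section 2 describes the objective functions and section 3 the weights. Section 4 gives the expansion and applies it to correct weights, while section 5 allows the weights to be wrong. Section 6 turns to quantile treatment effects and section 7 concludes. All proofs are in the appendix.

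\section{Potential outcomes and objective functions}

Let $Y(0),Y(1)$ be real potential outcomes, $W$ a treatment indicator and $X$ a row vector of covariates. The outcome $Y=Y(W)$ is recorded only when $S=1$, whereas $U=(X,W,S)$ is always recorded. The sample consists of $N$ independent draws from a fixed distribution.

\begin{assumption}[Identification of $\theta_g^0$]\label{as:id}
For $g=0,1$, the set $\Theta_g$ is compact and $q(Y(g),X,\theta_g)$ is integrable and continuous in $\theta_g$. Its expectation has a unique minimizer $\theta_g^0$, which is interior to $\Theta_g$.
\end{assumption}

Write $\theta=(\theta_0,\theta_1)\in\Theta=\Theta_0\times\Theta_1\subset\RR^P$. Near $\theta_g^0$, the objective functions considered here have the form
\begin{equation}\label{eq:class}
q(y,x,\theta_g)=q_0(y,x,\theta_g)+\sum_{j=1}^L q_j(y,x,\theta_g)\,\big(m_j(x,\theta_g)-y\big)_+ ,
\end{equation}
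with smooth $q_j$ and $m_j$ and no restriction on signs. Least squares and smooth quasi-likelihoods have $L=0$. Quantile regression at level $\tau$, with a linear or nonlinear model $m$, has $q_0=\tau(y-m)$, $q_1=1$ and $m_1=m$. Expectile and Huber losses belong to the class. So do non-convex losses such as truncated least squares, since with $e=y-m$ and $c>0$,
\[
\min(e^2,c^2)=c^2-(c+e)(m+c-y)_+-(c-e)(m-c-y)_+ .
\]

\section{Weights and identification}

\begin{assumption}[Ignorability and missing at random]\label{as:mar}
The pair $(Y(0),Y(1))$ is independent of $W$ given $X$, and of $S$ given $(X,W)$. Almost surely, $p(X)=\PP(W=1|X)\in(0,1)$ and $r(X,W)=\PP(S=1|X,W)>0$.
\end{assumption}

Let $G(X,\gamma)$ and $R(X,W,\delta)$ be models for $p$ and $r$ with values in $(0,1)$. Put $\alpha=(\gamma,\delta)\in\mathcal A$ and $\beta=(\theta,\alpha)\in\RR^d$, and let $\ell_{\rm ML}(\alpha)$ be minus the sum of the two binary log-likelihoods of one observation. Define
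\[
\omega_1(\alpha)=\frac{SW}{RG},\qquad \omega_0(\alpha)=\frac{S(1-W)}{R(1-G)},\qquad
\ell(\theta,\alpha)=\sum_{g=0}^1\omega_g(\alpha)\,q(Y,X,\theta_g).
\]
A subscript $i$ denotes evaluation at observation $i$. The doubly weighted estimator is any measurable choice of
\[
\hat\alpha\in\arg\min_{\alpha\in\mathcal A}\sum_{i=1}^N\ell_{{\rm ML},i}(\alpha),\qquad
\hat\theta\in\arg\min_{\theta\in\Theta}\sum_{i=1}^N\ell_i(\theta,\hat\alpha).
\]

\begin{assumption}[Parametric probability models]\label{as:first}
The set $\mathcal A$ is compact, $G$ and $R$ are continuous in $\alpha$, and $\sup_{\mathcal A}|\ell_{\rm ML}|$ and $\sup_{\Theta\times\mathcal A}|\ell|$ have moments of all orders. The function $\E\ell_{\rm ML}$ has a unique minimizer $\alpha^*$, which is interior to $\mathcal A$.
\end{assumption}

\begin{assumption}[Correct weights]\label{as:correct}
At $\alpha^*$, $G=p$ and $R=r$ almost surely.
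\end{assumption}

\begin{lemma}[Identification]\label{lem:id}
Under Assumptions \ref{as:id}--\ref{as:correct}, $\theta^0$ is the unique minimizer of $\E\ell(\theta,\alpha^*)$.
\end{lemma}

This restates Lemma 1 of Negi (2020). Its conclusion is the only consequence of correct weights that the expansion uses.

\section{Second-order theory under weak identification}

By (\ref{eq:class}), $\ell=\ell_0+\sum_{j\ge1}\ell_j\,(m_j-Y)_+$, where $\ell_j=\omega_W(\alpha)q_j(Y,X,\theta_W)$ and $m_j=m_j(X,\theta_W)$. Stacking the scores of the two steps gives
\[
\psi(\beta)=\psi^0+\sum_{j=1}^L\psi^j\,\one\{Y\le m_j\},\qquad
\psi^0=\binom{\nabla_\theta\ell_0}{\nabla_\alpha\ell_{\rm ML}},\quad
\psi^j=\binom{\nabla_\theta\{\ell_j\,(m_j-Y)\}}{0}.
\]
Subscripts $\theta$ and $\alpha$ denote blocks of vectors and matrices.

\begin{assumption}[Piecewise smoothness]\label{as:smooth}
There are an open ball $\mathcal B$ centered at $\beta^0=(\theta^0,\alpha^*)$, constants $\nu\ge0$ and $c_0>0$, and a variable $M=M(U)\ge1$ such that $\bar M=M(1+|Y|)^\nu$ has moments of all orders and, on $\mathcal B$:

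i) the representation (\ref{eq:class}) holds with $m_{j+1}-m_j\ge c_0$;

ii) the functions $\psi^j$ $(j\ge0)$ and $\ell_j,m_j$ $(j\ge1)$ are three times continuously differentiable in $(y,\beta)$, and their derivatives of orders zero to three have norm at most $M(1+|y|)^\nu$;

iii) if $L\ge1$, $Y$ has a conditional density $f(y|U)$ that is twice continuously differentiable in $y$, with $f,|f'|,|f''|\le M$.
\end{assumption}

These conditions allow logit weights with Gaussian covariates, for which strict overlap fails. For quantile regression one can take $\nu=0$ and subtract from $q$ its value at $m=0$, so that no moments of $Y$ are needed.

\begin{assumption}[Non-degenerate and non-lattice score]\label{as:lattice}
The matrices $H=\nabla\E\psi(\beta^0)$ and $\E\psi(\beta^0)\psi(\beta^0)'$ are nonsingular, and $|\E\exp\{\ii\lambda'\psi(\beta^0)\}|<1$ whenever $\lambda_\theta\ne0$.
\end{assumption}

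The first step scores may be lattice, as they are in a randomized experiment. Section 6 discusses the condition for quantile objectives.

To state the expansion, put $\varphi=H^{-1}\psi$ and $\varphi^j=H^{-1}\psi^j$. Let $\dot\varphi$ be the Jacobian of $\varphi$ in $\beta$ with the indicators held fixed. Let $\bar\varphi^j$ be the value of $\varphi$ at $y=m_j$ with the $j$th indicator replaced by $1/2$. The indices $a,b,c$ run over the coordinates of $\beta$ and are summed when repeated. With everything evaluated at $\beta^0$, define
\begin{gather}
V=\E\varphi\varphi',\qquad B_{abc}=\partial_b\partial_c\E\varphi_a,\notag\\
\Gamma_{abc}=\E[\dot\varphi_{ab}\varphi_c]+\sum_{j=1}^L\E\big[f(m_j|U)\,\varphi^j_a|_{y=m_j}\,(\partial_bm_j)\,\bar\varphi^j_c\big],\label{eq:coef}\\
\mu_a=\Gamma_{abb}-\tfrac12B_{abc}V_{bc},\notag\\
\kappa(v)=-\E(v'\varphi)^3+6\,v_a\Gamma_{abc}(Vv)_bv_c-3\,v_aB_{abc}(Vv)_b(Vv)_c .\notag
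\end{gather}
For $v\in\RR^P$ let $\kappa_\theta(v)=\kappa((v,0))$. Write $V_\theta$ for the leading $P\times P$ block of $V$, and $\phi_\Sigma$ for the $N(0,\Sigma)$ density.

\begin{theorem}[Edgeworth expansion]\label{th:main}
Suppose that $\theta^0$ is interior to $\Theta$ and uniquely minimizes $\E\ell(\theta,\alpha^*)$, as it does under Assumptions \ref{as:id}--\ref{as:correct}. If Assumptions \ref{as:first}, \ref{as:smooth} and \ref{as:lattice} hold, then
\begin{equation}\label{eq:main}
\PP\big\{\sqrt N(\hat\theta-\theta^0)\in A\big\}
=\int_A\Big[1-\frac{\mu_\theta'\nabla+\kappa_\theta(\nabla)/6}{\sqrt N}\Big]\phi_{V_\theta}(t)\,dt+o(N^{-1/2})
\end{equation}
uniformly over convex Borel sets $A\subset\RR^P$.
\end{theorem}

The leading term is the limit in Theorem 2 of Negi (2020). To see this, note that $\nabla_\alpha\omega_g=\omega_g\psi_\alpha$, so $H_{\theta\alpha}=\E\psi_\theta\psi_\alpha'$. With correct weights, $H_{\alpha\alpha}=\E\psi_\alpha\psi_\alpha'$. Hence $H_{\theta\theta}\varphi_\theta$ is the residual from projecting the weighted score on the two binary response scores.

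The coefficients $\mu$ and $\kappa$ are those of the smooth theory, with $\Gamma_{abc}$ in place of $\E[(\partial_b\varphi_a)\varphi_c]$. Formal differentiation of indicators, in the spirit of Phillips (1991), leaves the product of a Dirac mass and a step undefined. The theorem shows that the step must be given the value $1/2$, and that competing local minima require no further correction. It also covers the case in which all models are wrong, with $\theta^0$ read as the pseudo true value.

\begin{corollary}[Exact error of the normal approximation]\label{cor:exact}
Under the conditions of Theorem \ref{th:main}, with suprema over convex Borel sets,
\[
\sqrt N\sup_A\Big|\PP\{\sqrt N(\hat\theta-\theta^0)\in A\}-\int_A\phi_{V_\theta}\Big|\longrightarrow
\sup_A\Big|\int_A\{\mu_\theta'\nabla+\kappa_\theta(\nabla)/6\}\phi_{V_\theta}\Big| .
\]
Over convex sets with $A=-A$, the limit is zero.
\end{corollary}

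Two requirements of the theorem cannot be dropped. First, an approximate first order condition is not enough, since adding $1/N$ to a coordinate of $\hat\theta$ changes (\ref{eq:main}). Second, take a marginal median with intercept-only weights. With probability tending to $1/2$ the number of observed treated units is even, and then both middle order statistics minimize the objective. They straddle $\theta_1^0$ with probability of exact order $N^{-1/2}$. The lower and upper choices therefore cannot both satisfy (\ref{eq:main}), so some non-lattice condition is necessary.

\section{Second-order theory with a correct conditional model}

This section replaces Assumption \ref{as:correct} with a restriction on the outcomes.

\begin{assumption}[Strong identification of $\theta_g^0$]\label{as:strong}
For $g=0,1$ and almost every $x$, $\theta_g^0$ minimizes $\E[q(Y(g),X,\theta_g)|X=x]$ over $\Theta_g$.
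\end{assumption}

The conditional minimizer need not be unique. Let $\omega_g^*=\omega_g(\alpha^*)$, and let $V_g,\mu_g,\kappa_g$ be the quantities (\ref{eq:coef}) for the single objective $\omega_g^*q(Y,X,\theta_g)$, with $\theta_g$ as the only parameter.

\begin{theorem}[Edgeworth expansion under strong identification]\label{th:strong}
Under Assumptions \ref{as:id}--\ref{as:first} and \ref{as:smooth}--\ref{as:strong}, the expansion (\ref{eq:main}) holds with
\[
V_\theta=\operatorname{diag}(V_0,V_1),\qquad\mu_\theta=(\mu_0,\mu_1),\qquad\kappa_\theta(v_0,v_1)=\kappa_0(v_0)+\kappa_1(v_1).
\]
\end{theorem}

Corollary 2 of Negi (2020) finds that the first step does not affect the asymptotic variance in this half of the theory. The same holds for the next term of the distribution.

\begin{corollary}[No second-order effect of estimated weights]\label{cor:known}
Let $\tilde\theta$ minimize $\sum_i\ell_i(\theta,\alpha^*)$. Under the conditions of Theorem \ref{th:strong},
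\[
\sup_{A\ \mathrm{convex}}\big|\PP(\hat\theta\in A)-\PP(\tilde\theta\in A)\big|=o(N^{-1/2}).
\]
\end{corollary}

\section{Estimation of quantile treatment effects}

The unconditional quantile effect and the effect at a given $x$ in a linear quantile regression both have the form $\Delta=v'\theta^0$ with $v\neq0$. Put $\hat\Delta=v'\hat\theta$ and $\sigma^2=v'V_\theta v$. Taking half-spaces in (\ref{eq:main}) gives, uniformly in $z$,
\begin{equation}\label{eq:scalar}
\PP\{\sqrt N(\hat\Delta-\Delta)\le\sigma z\}=\Phi(z)-\frac{\phi(z)}{\sqrt N}\Big\{\frac{v'\mu_\theta}{\sigma}+\frac{\kappa_\theta(v)}{6\sigma^3}(z^2-1)\Big\}+o(N^{-1/2}),
\end{equation}
where $\Phi$ and $\phi$ are the standard normal distribution function and density. In particular, the median of $\hat\Delta-\Delta$ is $\{v'\mu_\theta-\kappa_\theta(v)/(6\sigma^2)\}/N+o(1/N)$.

Weighting helps with the non-lattice condition. Suppose that $0<\PP(Y\le m|U)<1$. Given $U$ with $W=g$, the variable $\lambda'\psi$ takes two values that differ by $\omega_g^*\lambda_g'\nabla m$. It therefore suffices that no $\lambda_g\ne0$ makes $\omega_g^*\lambda_g'\nabla m$ an integer almost surely. For marginal quantiles this holds whenever the weights are not discrete.

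When the linear quantile model is correct, the coefficients are simple. Evaluate $f$ and $f'$ at $X\theta_g^0$, and put $H_g=\E[\omega_g^*fX'X]$. Then
\begin{align*}
V_g&=\tau(1-\tau)H_g^{-1}\E[\omega_g^{*2}X'X]H_g^{-1},\\
\mu_g&=H_g^{-1}\E\big[X'\{(\tfrac12-\tau)\,\omega_g^{*2}f\,XH_g^{-1}X'-\tfrac12\omega_g^*f'\,XV_gX'\}\big],\\
\kappa_g(v)&=\E\big[(1-2\tau)\{3fs_1^2s_2-\tau(1-\tau)s_1^3\}-3f's_1s_2^2\big],
\end{align*}
where $s_1=\omega_g^*XH_g^{-1}v$ and $s_2=XV_gv$. For the median of symmetric conditional distributions both corrections vanish, whether or not the weights are correct.

The expansion also applies to an interval that requires no density estimate and no knowledge of which model is right. This is the batch $t$ interval, studied by Ibragimov and M\"uller (2010) and, to higher order for smooth statistics, by He and Lam (2024).

\begin{corollary}[Coverage]\label{cor:batch}
Fix $k\ge2$ and compute $\hat\Delta$, including its weights, on each of $k$ disjoint subsamples of size $\lfloor N/k\rfloor$. Form the usual two-sided Student interval from these $k$ values. Under the conditions of either theorem, its probability of covering $\Delta$ is the nominal level plus $o(N^{-1/2})$.
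\end{corollary}

\section{Conclusion}

The distribution of the doubly weighted estimator has an explicit second-order term under either form of correct specification. Kinks enter through a midpoint rule, and non-convexity adds nothing at this order. The results concern fixed dimension and a fixed distribution, and the moment conditions have not been optimized. Statistics studentized by a kernel estimate of $H$, and the terms that arise when the weighted score is lattice, are left for future work.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Almudevar, A., C. Field and J. Robinson (2000). The density of multivariate M-estimates. \emph{Annals of Statistics} 28.

Bentkus, V., M. Bloznelis and F. G\"otze (1997). A Berry--Ess\'een bound for M-estimators. \emph{Scandinavian Journal of Statistics} 24.

Bhattacharya, R. N. and J. K. Ghosh (1978). On the validity of the formal Edgeworth expansion. \emph{Annals of Statistics} 6.

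De Angelis, D., P. Hall and G. A. Young (1993). Analytical and bootstrap approximations to estimator distributions in $L^1$ regression. \emph{Journal of the American Statistical Association} 88.

Franguridi, G., B. Gafarov and K. W\"uthrich (2025). Bias correction for quantile regression estimators. \emph{Journal of Econometrics}.

He, S. and H. Lam (2024). Higher-order coverage errors of batching methods via Edgeworth expansions on $t$-statistics. \emph{Annals of Statistics} 52.

Heinz, E. (1959). An elementary analytic theory of the degree of mapping in $n$-dimensional space. \emph{Journal of Mathematics and Mechanics} 8.

Horowitz, J. L. (1998). Bootstrap methods for median regression models. \emph{Econometrica} 66.

Huber, P. J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. \emph{Proceedings of the Fifth Berkeley Symposium} 1.

Ibragimov, R. and U. K. M\"uller (2010). $t$-statistic based correlation and heterogeneity robust inference. \emph{Journal of Business \& Economic Statistics} 28.

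Kiefer, J. (1967). On Bahadur's representation of sample quantiles. \emph{Annals of Mathematical Statistics} 38.

Koenker, R. and G. Bassett (1978). Regression quantiles. \emph{Econometrica} 46.

Negi, A. (2020). Doubly weighted M-estimation for nonrandom assignment and missing outcomes. arXiv:2011.11485.

Phillips, P. C. B. (1991). A shortcut to LAD estimator asymptotics. \emph{Econometric Theory} 7.

Portnoy, S. (2012). Nearly root-$n$ approximation for regression quantile processes. \emph{Annals of Statistics} 40.

Reiss, R.-D. (1976). Asymptotic expansions for sample quantiles. \emph{Annals of Probability} 4.

Shao, Q.-M. and Z.-S. Zhang (2022). Berry--Esseen bounds for multivariate nonlinear statistics with applications to M-estimators and stochastic gradient descent algorithms. \emph{Bernoulli} 28.

Skovgaard, I. M. (1990). On the density of minimum contrast estimators. \emph{Annals of Statistics} 18.

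Spady, R. H. (1991). Saddlepoint approximations for regression models. \emph{Biometrika} 78.

Stone, C. (1965). A local limit theorem for nonlattice multi-dimensional distribution functions. \emph{Annals of Mathematical Statistics} 36.

Wooldridge, J. M. (2007). Inverse probability weighted estimation for general missing data problems. \emph{Journal of Econometrics} 141.
\par}

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:id}]
Assumption \ref{as:mar} makes $(Y(0),Y(1))$ independent of $(W,S)$ given $X$. Hence
\begin{equation}\label{eq:id}
\E\ell(\theta,\alpha^*)=\sum_g\E\big[\E(\omega_g^*|X)\,\E\{q(Y(g),X,\theta_g)|X\}\big].
\end{equation}
The factor $\E(\omega_g^*|X)$ is positive, and equals one under Assumption \ref{as:correct}.
\end{proof}

\subsection{Notation and a smoothed score}

Translate so that $\beta^0=0$, and put $\eta=N^{-1/2}$ and $\Psi=\E\varphi$. Throughout, $N$ is large. Positive constants $C,c$ may depend on the distribution and on the order $k$ of a moment, but not on $N$, $\beta$, $t$ or $A$. The symbol $\M$ stands for a variable of the form $C\bar M^C$. An event is \emph{negligible} if its probability is $O(N^{-k})$ for every $k$. Fix a partition of the sample into blocks $I_1,I_2,I_3$, each of size at least $N/4$.

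Integrating over $y$ first shows that $\Psi$ and $\E\varphi\varphi'$ have bounded derivatives up to order three on $\mathcal B$. The population first order conditions give $\Psi(0)=0$, and $\nabla\Psi(0)=I$. Shrink $\mathcal B$ so that it lies inside $\Theta\times\mathcal A$ and $|\nabla\Psi-I|\le1/3$ on it. Since $H_{\alpha\theta}=0$, the non-lattice condition holds for $\varphi$ as well as for $\psi$.

Following Huber (1967), I control increments through local oscillations. Define
\[
\iota(\beta,r)=\one\{\min_j|Y-m_j(\theta)|\le Mr\},\qquad u(\beta,r)=C_1\bar M\min\{1,r+\iota(\beta,r)\}.
\]
For $C_1$ large, $u(\beta,r)$ bounds the oscillation of $\varphi$ over the points of $\mathcal B$ within $r$ of $\beta$. Also, $u(b,r')\le u(\beta,r)$ if $|b-\beta|+r'\le r$. The density bound gives
\begin{equation}\label{eq:osc}
\E[\M\iota(\beta,r)]\le Cr,\qquad \E u(\beta,r)^k\le Cr\qquad(r>0,\ k\ge1).
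\end{equation}

Let $\Lambda$ be a smooth distribution function whose density is even and supported in $[-1,1]$. Put
\[
\tilde\varphi=\varphi^0+\sum_j\varphi^j\Lambda\big(N(m_j-Y)\big),\qquad J_i(\beta)=N^{-1}\nabla\tilde\varphi_i(\beta).
\]
This smoothing is used only in the proof, and $|\tilde\varphi-\varphi|\le u(\beta,1/N)$. Because the kinks are separated, $J_i$ is the sum of a matrix of norm at most $\M_i/N$ and a matrix of rank at most one and norm at most $\M_i\iota_i(\beta,1/N)$. Consequently,
\begin{equation}\label{eq:minor}
\E[\M_i|J_i|^k]\le C/N\quad(k\ge1),\qquad \E|\text{any minor of $J_i$ of order}\ge2|\le C/N^2 .
\end{equation}
By Rosenthal's inequality, $\sum_i|J_i|$ has bounded moments of every order.

Substituting $Y=m_j+z/N$ near each kink and applying Taylor's theorem gives
\begin{equation}\label{eq:mom}
\begin{aligned}
\E\tilde\varphi_a&=\beta_a+\tfrac12B_{abc}\beta_b\beta_c+O(|\beta|^3+N^{-2}),\\
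\E\partial_b\tilde\varphi_a&=I_{ab}+B_{abc}\beta_c+O(|\beta|^2+N^{-1}),\\
\operatorname{Cov}(\tilde\varphi_a,\tilde\varphi_c)&=V_{ac}+(\Gamma_{abc}+\Gamma_{cba})\beta_b+O(|\beta|^2+N^{-1}),\\
\E[(\partial_b\tilde\varphi_a)\tilde\varphi_c]&=\Gamma_{abc}+O(|\beta|+N^{-1}).
\end{aligned}
\end{equation}
The first line uses that $\Lambda(-z)-\one\{z\le0\}$ is odd almost everywhere. The third uses that $\varphi_a\varphi_c$ jumps by $\varphi_a^j\bar\varphi_c^j+\bar\varphi_a^j\varphi_c^j$ when the $j$th indicator switches on. The fourth uses $\int\Lambda\Lambda'=1/2$. By (\ref{eq:osc}), the third cumulants of $\tilde\varphi(\beta)$ differ from those of $\varphi(0)$ by $O(|\beta|+N^{-1})$.

Set $r_N=N^{1/(4d+16)}$. From now on $|t|\le r_N$, and $\chi_t$ is the characteristic function of $\tilde\varphi(\eta t)$. Since $V$ is nonsingular and third moments are bounded, there is $c_1>0$ such that
\begin{equation}\label{eq:cf}
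|\chi_t(\lambda)|\le1-c|\lambda|^2,\qquad|\chi_t(\lambda)-1|\le1/2\qquad(|\lambda|\le c_1).
\end{equation}
Choose an even Schwartz probability density $K$ on $\RR^d$ whose Fourier transform $\hat K$ is supported in $\{|\lambda|\le c_1\}$. The normalized square of the transform of a narrow, even, smooth bump will do. Define
\[
\xi(t)=\sum_i\tilde\varphi_i(\eta t),\quad J(t)=\sum_iJ_i(\eta t),\quad w(t)=N^{d/2}K(\xi(t)),\quad D(t)=N(\hat\beta-\eta t).
\]
The matrix $J(t)$ is the Jacobian of $\eta\xi(t)$. Thus $w\det J\,dt$ counts solutions of $\xi(t)=x$ with signs, averaged over $x$ with density $K$.

\subsection{Localization}

\begin{lemma}\label{lem:loc}
The event $\{\hat\beta\notin\mathcal B\}$ is negligible. For each $t$ there are variables $\bar Q_n\ge0$, $n=1,2,3$, such that $\bar Q_n$ depends only on block $I_n$, each of its moments is bounded uniformly in $N$ and $t$, and
\[
|D(t)|\le C\Big(|\xi(t)|+\sum_n\bar Q_n\Big)\quad\text{on }\{\hat\beta\in\mathcal B\}.
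\]
\end{lemma}

\begin{proof}
Continuity, compactness and dominated convergence cover the two classes of objective functions by finitely many brackets of any given $L^1$ size. The endpoints have all moments. Outside a negligible event, both average objectives are therefore uniformly within any given constant of their means. These means are uniformly continuous, and $\alpha^*$ and $\theta^0$ are unique minimizers. This proves the first claim.

Suppose that $\hat\beta\in\mathcal B$. Then $\sum_i\psi_{\alpha,i}(\hat\alpha)=0$. The one-sided derivative of the second step objective in any unit direction $e$ is nonnegative. It differs from $e'\sum_i\psi_{\theta,i}(\hat\beta)$ only through observations lying on a kink, by at most $C\bar M_i$ each. Hence, for some $C_2\ge1$,
\begin{equation}\label{eq:foc}
\Big|\sum_i\varphi_i(\hat\beta)\Big|\le C_2\sum_iu_i(\hat\beta,1/N).
\end{equation}

Let $\beta=\eta t$ and $\epsilon=1/(18C_2)$. For $b\in\mathcal B$ put
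\[
S_n(b)=\sum_{i\in I_n}\{\varphi_i(b)-\varphi_i(\beta)-\Psi(b)+\Psi(\beta)\},\qquad Q_n(b)=|S_n(b)|+\sum_{i\in I_n}u_i(b,1/N).
\]
Take $a\in(0,1)$ and $x\ge1/a$. Cover $\{b\in\mathcal B:N|b-\beta|\le x\}$ by at most $(3/a)^d$ balls of radius $ax/N$ centered in that set. On the ball centered at $b'$,
\[
Q_n(b)\le|S_n(b')|+2\sum_{i\in I_n}u_i(b',2ax/N)+N\E u(b',2ax/N).
\]
By (\ref{eq:osc}), we can fix $a$ so that the last two terms have total mean at most $\epsilon x/2$. By (\ref{eq:osc}) and Rosenthal's inequality, the two centered sums have $2k$th moments $O(x^k)$. Therefore
\[
\PP\Big\{\sup_{N|b-\beta|\le x}Q_n(b)>\epsilon x\Big\}\le Cx^{-k}.
\]
Put $\bar Q_n=\sup_{b\in\mathcal B}\{Q_n(b)-2\epsilon N|b-\beta|\}$. If $\bar Q_n>\epsilon x$, the displayed event occurs with $2^jx$ in place of $x$ for some $j\ge0$. So $\bar Q_n$ has bounded moments. Also $\bar Q_n\ge\sum_{I_n}u_i(\beta,1/N)$, which bounds the smoothing error at $\beta$. Now (\ref{eq:foc}) yields
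\[
\tfrac23|D|\le N|\Psi(\hat\beta)-\Psi(\beta)|\le\Big|\sum_i\varphi_i(\beta)\Big|+C_2\sum_nQ_n(\hat\beta)
\le|\xi|+(1+C_2)\sum_n\bar Q_n+\tfrac13|D|.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:tilt}
If $\zeta$ is a function of at most two blocks, then for every $k$,
\begin{equation}\label{eq:dec}
\E\big[w(t)(1+|\xi(t)|^2)|\zeta|\big]\le C(1+|t|)^{-k}(\E\zeta^2)^{1/2}.
\end{equation}
Moreover,
\begin{equation}\label{eq:tail}
\E\big[w(t)(1+|J(t)|)^{2d}(1+|D(t)|^2)\big]\le C(1+|t|)^{-k}.
\end{equation}
\end{lemma}

\begin{proof}
Let $x_i=\eta\{\tilde\varphi_i(\eta t)-\E\tilde\varphi(\eta t)\}$, with characteristic function $\chi$. By (\ref{eq:mom}), $\eta\xi$ differs from $t+\sum_ix_i$ by a bounded nonrandom vector. The transform of $K_1(x)=(1+|x|^2)K(x)$ is smooth and supported in $\{|\lambda|\le c_1\}$. If $I_n$ is a block not involved in $\zeta$, Fourier inversion gives
\[
N^{d/2}\,\E K_1\Big(\sqrt N\Big(x+\sum_{I_n}x_i\Big)\Big)=(2\pi)^{-d}\int e^{\ii\lambda'x}\hat K_1(\eta\lambda)\chi(\lambda)^{|I_n|}d\lambda .
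\]
Each derivative of $\chi$ of positive order is $O((1+|\lambda|)/N)$. With (\ref{eq:cf}), this bounds the derivatives of $\hat K_1(\eta\lambda)\chi(\lambda)^{|I_n|}$ up to order $k$ by $C(1+|\lambda|)^ke^{-c|\lambda|^2}$. Integration by parts then bounds the display by $C(1+|x|)^{-k}$.

Condition on the other two blocks and use $(1+|t+x|)^{-k}\le(1+|t|)^{-k}(1+|x|)^k$. The sum of their $x_i$ has bounded moments, so Cauchy--Schwarz gives (\ref{eq:dec}).

On $\{\hat\beta\in\mathcal B\}$, Lemma \ref{lem:loc} bounds the variable in (\ref{eq:tail}) by
\[
Cw(1+|\xi|^2)\sum_{n,n'}\Big(1+\sum_{I_n}|J_i|\Big)^{2d}(1+\bar Q_{n'})^2,
\]
and (\ref{eq:dec}) applies to each term. The complementary event is negligible, while $w$ and $D$ are bounded by powers of $N$. Cauchy--Schwarz disposes of it.
\end{proof}

\subsection{The signed count of roots}

\begin{lemma}\label{lem:mass}
$\E\big|\int_{|t|\le r_N}w(t)\det J(t)\,dt-1\big|=O(N^{-1})$.
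\end{lemma}

\begin{proof}
For each $t$, $\eta\xi(t)-t$ has bounded moments of all orders. The Lipschitz constant of $\eta\xi$ is at most $\sum_i\M_i$, which exceeds $N^2$ only on a negligible event. A union bound over a grid of mesh $N^{-2}$ shows that $\sup_t|\eta\xi(t)-t|\le r_N/2$ outside a negligible event.

When this bound holds, every smooth $k_0$ supported in the unit ball satisfies
\[
\int_{|t|\le r_N}k_0(\eta\xi)\det J\,dt=\int k_0 .
\]
This is the integral formula for a map of degree one [Heinz (1959)]. To verify it, let $\zeta_s(t)=(1-s)t+s\eta\xi(t)$. Piola's identity gives
\[
\partial_s\{k_0(\zeta_s)\det\nabla\zeta_s\}=\operatorname{div}\{k_0(\zeta_s)\operatorname{adj}(\nabla\zeta_s)\,\partial_s\zeta_s\}.
\]
Since $k_0(\zeta_s)=0$ on $|t|=r_N$, the integral does not depend on $s\in[0,1]$.

Take $k_0(x)$ to be $N^{d/2}K(\sqrt Nx)$ times a smooth cutoff equal to one on $|x|\le1/2$. The discarded part of the kernel is $O(N^{-k})$ for all $k$, both uniformly and in $L^1$. Since $\det J$ has bounded second moment, that part and the negligible event contribute $O(N^{-1})$.
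\end{proof}

\begin{lemma}\label{lem:density}
Let $e_N=[1-\eta\{\mu'\nabla+\kappa(\nabla)/6\}]\phi_V$. Then
\[
\int_{|t|\le r_N}\big|\E[w(t)\det J(t)]-e_N(t)\big|\,dt=O(N^{-3/4}).
\]
\end{lemma}

\begin{proof}
Fourier inversion gives
\[
\E[w\det J]=(2\pi)^{-d}\int\hat K(\eta\lambda)\,\E[e^{\ii\eta\lambda'\xi}\det J]\,d\lambda .
\]
Expand $\det\sum_iJ_i$ by assigning an observation to each row. Assignments to $d$ distinct observations contribute
\[
\frac{N(N-1)\cdots(N-d+1)}{N^d}\,\chi_t(\eta\lambda)^{N-d}\det\E\big[e^{\ii\eta\lambda'\tilde\varphi}\nabla\tilde\varphi\big]
\]
to the inner expectation. There are $O(N^n)$ assignments to $n<d$ observations. By Laplace expansion, each gives a bounded number of products of $n$ independent minors, at least one of which has order two or more. By (\ref{eq:minor}) and (\ref{eq:cf}), these assignments contribute $O(N^{-1}e^{-c|\lambda|^2})$ in total.

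For $|\eta\lambda|\le c_1$, the expansions (\ref{eq:mom}) give
\begin{align*}
(N-d)\log\chi_t(\eta\lambda)&=\ii\lambda't-\tfrac12\lambda'V\lambda
+\eta\big\{\tfrac{\ii}2\lambda_aB_{abc}t_bt_c-\lambda_a\Gamma_{abc}t_b\lambda_c+\tfrac16\E(\ii\lambda'\varphi(0))^3\big\}\\
&\qquad+O\big(\eta^2(1+|t|)^3(1+|\lambda|)^4\big),\\
\det\E\big[e^{\ii\eta\lambda'\tilde\varphi}\nabla\tilde\varphi\big]&=1+\eta\{B_{aac}t_c+\ii\Gamma_{aac}\lambda_c\}+O\big(\eta^2(1+|t|+|\lambda|)^2\big).
\end{align*}
Also $\hat K(\eta\lambda)=1+O(\eta^2|\lambda|^2)$, because $K$ is even. Exponentiate the first line using (\ref{eq:cf}) and the inequality $|e^x-e^{x'}(1+x-x')|\le|x-x'|^2\max(|e^x|,|e^{x'}|)$. All remainders are bounded by $\eta^2(1+|t|)^4e^{-c|\lambda|^2}$ times a polynomial in $|\lambda|$. After integration, each factor $\ii\lambda_a$ becomes $\partial_a$ acting on $\phi_V$. Up to $O(\eta^2(1+|t|)^4)$, the function $\E[w\det J]$ therefore equals
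\[
\phi_V+\eta\,\partial_a\big\{\tfrac12B_{abc}t_bt_c\phi_V+\Gamma_{abc}t_b\partial_c\phi_V+\tfrac16\E[\varphi_a\varphi_b\varphi_c]\partial_b\partial_c\phi_V\big\}.
\]
This is $e_N$, by the identities
\[
t_bt_c\phi_V=\{V_{bc}+(V\nabla)_b(V\nabla)_c\}\phi_V,\qquad t_b\partial_c\phi_V=-\{I_{bc}+(V\nabla)_b\partial_c\}\phi_V .
\]
The integrated error is $O(\eta^2r_N^{d+4})=O(N^{-3/4})$.
\end{proof}

\subsection{The global minimizer seen from a root}

\begin{lemma}[Reflection]\label{lem:reflect}
For each $\rho\ge1$ there is a finite signed measure $\Pi_\rho$ on $\{s\in\RR^P:|s|\le\rho\}$, invariant under $s\mapsto-s$, with the following property. Fix $r,\epsilon>0$. Uniformly over $|t|\le r$ and over functions $F$ with $|F|\le1$ and Lipschitz constant at most $1/\epsilon$,
\[
\Big|\E\big[F(D_\theta(t))\,w(t)\det J(t)\big]-\phi_V(t)\int F\,d\Pi_\rho\Big|\le C\rho^{-2}(1+|t|)^{-d-1}+o(1),
\]
where $C$ does not depend on $\rho$, $r$ or $\epsilon$.
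\end{lemma}

\begin{proof}
By compactness it suffices to consider sequences $t_N\to t$ and $F_N\to F$, the latter uniformly on $|s|\le\rho$. Evaluate $\xi,J,w,D$ at $t_N$, and write $\beta_N=(\theta_N,\alpha_N)=\eta t_N$. Constants in the first two steps may depend on $\rho$ and $r$.

\emph{Step 1: the limit of the nearby kinks.} Let $\bar\ell_j$ and $\dot m_j$ be the values of $\ell_j$ and $\nabla_\theta m_j$ at $\beta=0$ and $y=m_j$. Put $z_j=N\{Y-m_j(\theta_N)\}$ and
\[
h(z,x)=(x-z)_+-(-z)_+-\Lambda(-z)x .
\]
Since $x_+-(-x)_+=x$ and $\Lambda(z)+\Lambda(-z)=1$, we have
\begin{equation}\label{eq:sym}
h(z,-x)=h(-z,x).
\end{equation}
In the Banach space $C(\{|s|\le\rho\})\times\RR^{P\times P}$, define
\[
\Upsilon_j(z)=\big(s\mapsto\bar\ell_j\,h(z,\dot m_j's),\ \ \bar\ell_j\Lambda'(z)\dot m_j\dot m_j'\big),\qquad
\Xi_N=(\Xi_N^1,\Xi_N^2)=\sum_i\sum_j\Upsilon_{ij}(z_{ij}).
\]
The element $\Upsilon_j(z)$ vanishes for $|z|>\rho M$. One observation can thus contribute through two kinks only if $2\rho M\ge c_0N$, a negligible event. For any continuous linear functional $\mathcal T$, substitution and dominated convergence give
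\begin{equation}\label{eq:levy}
N\,\E\big[e^{\ii\mathcal T\sum_j\Upsilon_j(z_j)}-1\big]\longrightarrow
\Omega(\mathcal T):=\sum_j\E\Big[f(m_j|U)\int_{\RR}\big(e^{\ii\mathcal T\Upsilon_j(z)}-1\big)dz\Big].
\end{equation}

The next calculation adapts the Fourier proof of the non-lattice local limit theorem [Stone (1965)]. For $\lambda^0\in\RR^d$ with $\lambda^0_\alpha=0$,
\[
\E\big[w\,e^{\ii\lambda^{0\prime}\xi+\ii\mathcal T\Xi_N}\big]
=(2\pi)^{-d}\int\hat K(\eta\lambda-\lambda^0)\Big(\E e^{\ii\eta\lambda'\tilde\varphi+\ii\mathcal T\sum_j\Upsilon_j(z_j)}\Big)^Nd\lambda .
\]
The inner expectation differs from $\chi_{t_N}(\eta\lambda)$ by at most $C/N$. On the domain of integration, $\eta\lambda$ is bounded and $|\eta\lambda_\alpha|\le c_1$. The functions $\chi_{t_N}$ converge locally uniformly to the characteristic function of $\varphi(0)$. Hence (\ref{eq:cf}) and the non-lattice condition give $|\chi_{t_N}(\eta\lambda)|\le1-c\eta^2|\lambda|^2$ on the whole domain, and the integrand is dominated by $Ce^{-c|\lambda|^2}$.

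For fixed $\lambda$, (\ref{eq:osc}), (\ref{eq:mom}) and (\ref{eq:levy}) show that the $N$th power tends to $\exp\{\ii\lambda't-\lambda'V\lambda/2+\Omega(\mathcal T)\}$. Therefore
\begin{equation}\label{eq:joint}
\E\big[w\,e^{\ii\lambda^{0\prime}\xi+\ii\mathcal T\Xi_N}\big]\longrightarrow\phi_V(t)\,\hat K(\lambda^0)\,e^{\Omega(\mathcal T)} .
\end{equation}

In particular $\E w\to\phi_V(t)>0$. Let $\PP_N^*$ be the probability measure with density $w/\E w$. By (\ref{eq:dec}), a sum over observations is tight under $\PP_N^*$ if its three block sums are bounded in $L^2(\PP)$. It tends to zero under $\PP_N^*$, written $o_*(1)$, if they tend to zero in $L^2(\PP)$.

We have $\Xi_N^1(0)=0$. Both $|\Xi_N^2|$ and the Lipschitz constant of $\Xi_N^1$ are at most $\sum_i\M_i\iota_i(\beta_N,\rho/N)$. So $\Xi_N$ is tight under $\PP_N^*$, by the Arzel\`a--Ascoli theorem. By (\ref{eq:joint}), $(\xi_\theta,\Xi_N)$ converges in law under $\PP_N^*$ to an independent pair $(\xi_\infty,\Xi)$, where the density of $\xi_\infty$ is the $\theta$-marginal of $K$.

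By (\ref{eq:sym}), replacing $s$ with $-s$ maps $\Upsilon_j(z)$ to $\Upsilon_j(-z)$, which leaves $\Omega$ unchanged. Since $K$ is even,
\begin{equation}\label{eq:law}
\big(\xi_\infty,\ \Xi^1(\cdot),\ \Xi^2\big)\overset{d}{=}\big(-\xi_\infty,\ \Xi^1(-\,\cdot),\ \Xi^2\big).
\end{equation}

\emph{Step 2: the local objective.} Write $\tilde\psi=H\tilde\varphi$ and $\dot\psi=H\dot\varphi$, evaluated at $\beta_N$. Uniformly over $|s|,|a|\le\rho$,
\begin{equation}\label{eq:local}
\begin{aligned}
&N\{\ell(\theta_N+s/N,\alpha_N+a/N)-\ell(\theta_N,\alpha_N+a/N)\}\\
&\quad=s'\tilde\psi_\theta+N^{-1}s'\big(\tfrac12\dot\psi_{\theta\theta}s+\dot\psi_{\theta\alpha}a\big)+\sum_j\bar\ell_jh(z_j,\dot m_j's)+O\big(\M\{N^{-2}+\eta\,\iota(\beta_N,\rho/N)\}\big).
\end{aligned}
\end{equation}
This is checked piece by piece. For $\ell_0$ it is Taylor's theorem. The same is true for a piece with $|z_j|>\rho M$, because its indicator is constant and equal to $\Lambda(-z_j)$, and its $h$ term vanishes. If $|z_j|\le\rho M$, then up to errors $O(\M\eta)$ we have
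\[
\ell_j=\bar\ell_j,\qquad\psi_\theta^j=\bar\ell_j\dot m_j,\qquad N\{m_j(\theta_N+s/N)-Y\}=\dot m_j's-z_j .
\]
That piece then contributes $\bar\ell_j\{(\dot m_j's-z_j)_+-(-z_j)_+\}+O(\M\eta)$ to each side.

By (\ref{eq:osc}), the remainders in (\ref{eq:local}) sum to $o_*(1)$. The sample mean of $\dot\psi$ is $\E\dot\psi(0)+o_*(1)$. Denote the $\theta\theta$ block of this limit by $H^c$. Its $\theta\alpha$ and $\alpha\alpha$ blocks are those of $H$, because the kinks do not move with $\alpha$.

On $\{|D|\le\rho\}$, expanding $\sum_i\psi_{\alpha,i}(\hat\alpha)=0$ gives $D_\alpha=-\xi_\alpha+o_*(1)$. Also, $\sum_i\tilde\psi_{\theta,i}=H_{\theta\theta}\xi_\theta+H_{\theta\alpha}\xi_\alpha$. When (\ref{eq:local}) is summed over observations with $a=D_\alpha$, the terms in $\xi_\alpha$ cancel. On this event, the rescaled second step objective is thus uniformly within $o_*(1)$ of
\[
\mathcal L_N(s)=s'H_{\theta\theta}\xi_\theta+\tfrac12s'H^cs+\Xi_N^1(s).
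\]
The matrix $HJ$ is block triangular. By the same approximations, its diagonal blocks are $H^c+\Xi_N^2+o_*(1)$ and $H_{\alpha\alpha}+o_*(1)$. Hence
\[
\det J=\det(H^c+\Xi_N^2)/\det H_{\theta\theta}+o_*(1).
\]

\emph{Step 3: the minimizer.} Let $\mathcal L(s)=s'H_{\theta\theta}\xi_\infty+s'H^cs/2+\Xi^1(s)$ and $j_\infty=\det(H^c+\Xi^2)/\det H_{\theta\theta}$. Given $\Xi$, the minimum of $\mathcal L$ over $|s|\le\rho$ is a concave function of the slope $H_{\theta\theta}\xi_\infty$, and every minimizer is a supergradient. Concave functions are differentiable almost everywhere, and the slope has a density. So $\mathcal L$ almost surely has a unique minimizer $s_\infty$ on the ball.

Put $s_N=D_\theta$ on $\{|D|\le\rho\}$, and otherwise let $s_N$ minimize $\mathcal L_N$ on the ball. Since $\hat\theta$ is a global minimizer, Step 2 gives $\mathcal L_N(s_N)\le\min\mathcal L_N+o_*(1)$. On a compact set, near minimizers of functions that converge uniformly to a continuous limit with a unique minimizer converge to that minimizer. Hence $(s_N,\det J)$ converges in law under $\PP_N^*$ to $(s_\infty,j_\infty)$. By (\ref{eq:tail}), $\det J$ is uniformly integrable under $\PP_N^*$, so
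\[
\E[F_N(s_N)\,w\det J]\longrightarrow\phi_V(t)\int F\,d\Pi_\rho,\qquad\Pi_\rho(\cdot):=\E[j_\infty\one\{s_\infty\in\cdot\}].
\]
The transformation in (\ref{eq:law}) negates $s_\infty$ and preserves $j_\infty$. Thus $\Pi_\rho$ is symmetric, and it does not depend on $t$. Finally, $s_N\ne D_\theta$ only if $|D|>\rho$. By (\ref{eq:tail}), replacing $s_N$ with $D_\theta$ costs at most $C\rho^{-2}(1+|t_N|)^{-d-1}$.
\end{proof}

\subsection{Proofs of the theorems and corollaries}

\begin{proof}[Proof of Theorem \ref{th:main}]
For convex $A\subset\RR^P$ and all $x>0$,
\begin{equation}\label{eq:strip}
\int_{\RR^d}\one\{\dist(t_\theta,\partial A)\le x\}(1+|t|)^{-d-1}dt\le Cx .
\end{equation}
Indeed, the level sets of the signed distance to $\partial A$ bound convex sets, and the part of a convex surface inside a ball has area at most that of the sphere. By the coarea formula, the strip has volume at most $Cxr^{d-1}$ within $|t|\le r$. Summing over dyadic $r$ gives (\ref{eq:strip}).

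Fix $\epsilon\in(0,1]$ and let $F_A(x)=\{1-\dist(x,A)/(\epsilon\eta)\}_+$. For every $t$, $T:=\sqrt N\hat\theta=t_\theta+\eta D_\theta(t)$. Multiply $F_A(T)$ by the integral in Lemma \ref{lem:mass}, take expectations and apply Lemma \ref{lem:density}. This gives
\begin{equation}\label{eq:split}
\E F_A(T)=\int_{\RR^d} F_A(t_\theta)e_N(t)\,dt+\int_{|t|\le r_N}E_N(t)\,dt+O(N^{-3/4}),
\end{equation}
where
\[
E_N(t)=\E\big[\{F_A(t_\theta+\eta D_\theta(t))-F_A(t_\theta)\}\,w(t)\det J(t)\big].
\]
Compare $E_N$ with
\[
E_N^\rho(t)=\phi_V(t)\int\{F_A(t_\theta+\eta s)-F_A(t_\theta)\}\,d\Pi_\rho(s).
\]
By translation and the symmetry of $\Pi_\rho$,
\[
\int_{\RR^d}E_N^\rho\,dt=\tfrac12\iint F_A(x)\{\phi_{V_\theta}(x+\eta s)+\phi_{V_\theta}(x-\eta s)-2\phi_{V_\theta}(x)\}\,dx\,d\Pi_\rho(s).
\]
For fixed $\rho$ this is $O(\eta^2)$ uniformly in $A$, and so is the integral over $|t|\le r_N$.

To bound $\int|E_N-E_N^\rho|$, write $\dist(t_\theta,\partial A)=\eta x$ and distinguish three regions.

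i) If $x>\rho+1$, then $F_A(t_\theta+\eta s)=F_A(t_\theta)$ for $|s|<x-1$. So $E_N^\rho=0$, and (\ref{eq:tail}) gives $|E_N|\le Cx^{-2}(1+|t|)^{-d-1}$. Summing (\ref{eq:strip}) over dyadic ranges of $x$ bounds this part by $C\eta/\rho$.

ii) If $x\le\rho+1$ and $|t|\le r$, apply Lemma \ref{lem:reflect} to $s\mapsto F_A(t_\theta+\eta s)-F_A(t_\theta)$. By (\ref{eq:strip}), this part is at most $C\eta/\rho+o(\eta)$.

iii) If $x\le\rho+1$ and $|t|>r$, both functions are bounded by $C_\rho(1+|t|)^{-d-2}$. This part is at most $C_\rho'\eta/r$.

Divide by $\eta$ and let $N$, $r$ and $\rho$ tend to infinity, in that order. The second integral in (\ref{eq:split}) is then seen to be $o(\eta)$ uniformly in $A$.

Finally, let $A^-$ be the convex set of points whose closed $\epsilon\eta$-ball lies in $A$. Then $F_{A^-}\le\one_A\le F_A$, and the two bounds differ only within $\epsilon\eta$ of $\partial A$. By (\ref{eq:strip}),
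\[
\sup_A\Big|\PP(T\in A)-\int\one_A(t_\theta)e_N(t)\,dt\Big|\le C\epsilon\eta+o(\eta).
\]
Since $\epsilon$ is arbitrary, integrating out $t_\alpha$ gives (\ref{eq:main}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exact}]
The limit is immediate from (\ref{eq:main}). The correction to $\phi_{V_\theta}$ is odd, so it integrates to zero when $A=-A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:strong}]
If $\theta_g\ne\theta_g^0$, the conditional excess loss is nonnegative by Assumption \ref{as:strong} and has positive mean by Assumption \ref{as:id}. By (\ref{eq:id}), $\theta^0$ uniquely minimizes $\E\ell(\theta,\alpha^*)$, so Theorem \ref{th:main} applies.

For every $\alpha$ near $\alpha^*$, $\theta^0$ minimizes $\E[\ell(\theta,\alpha)|U]$. Hence $\E[\psi_\theta(\theta^0,\alpha)|U]=0$, and the same holds for its derivatives in $\alpha$. Now $\psi_\alpha$ is a function of $U$ and $\nabla_\alpha m_j=0$. It follows that $H_{\theta\alpha}=V_{\theta\alpha}=0$, and that $B_{abc}=\Gamma_{abc}=0$ when $a$ is a $\theta$ index and $b,c$ are $\alpha$ indices. So only $\theta$ indices enter $\mu_\theta$ and $\kappa_\theta$.

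The score of group $g$ does not depend on $\theta_{1-g}$, and $\omega_0\omega_1=0$. All remaining terms that mix the two groups therefore vanish.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:known}]
The proof of Theorem \ref{th:main} applies to $\tilde\theta$ with the $\alpha$ block empty. It yields the coefficients in Theorem \ref{th:strong}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:batch}]
Let $n=\lfloor N/k\rfloor$. By (\ref{eq:scalar}), the law of each standardized batch estimate is, uniformly over intervals, within $o(n^{-1/2})$ of a signed measure with density $\phi(z)\{1+n^{-1/2}\pi(z)\}$, where $\pi$ is an odd polynomial.

The interval misses $\Delta$ when the vector $z\in\RR^k$ of these estimates lies in $A\cup(-A)$. Here $A=\{z:\bar z>c\,|z-\bar z\one|\}$, with $c>0$ determined by the level, and $A$ is convex and disjoint from $-A$. Sections of a convex set are intervals. The $k$ independent laws can therefore be replaced by the signed measures one at a time, with total error $o(n^{-1/2})$.

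The product density is $\prod_j\phi(z_j)\{1+n^{-1/2}\sum_j\pi(z_j)\}$ up to $O(1/n)$ in $L^1$. Its odd part integrates to zero over $A\cup(-A)$, and under the normal part the Student interval is exact.
\end{proof}

\end{document}
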